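# Sparsity of the Gaussian kernel SVM with truncated squared hinge loss: one feature versus several

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support vector machine; Truncated squared hinge loss; Gaussian kernel; Support vectors; Universal consistency; Zeros of entire functions

## Abstract

Convex support vector machines (SVM) keep a positive fraction of a noisy training set as support vectors, and truncating the loss is widely reported to remove this defect. Wang, Li and Wang proposed the truncated squared hinge loss and asked whether its advantages survive in kernel form and whether its nonsmoothness matters. We answer both questions as regards sparsity, for the Gaussian kernel with fixed width and penalty and for inputs that have a density on a cube in $\mathbb R^n$. Global minimizers are always Bayes consistent. If $n=1$, their fraction of support vectors tends to zero for every such distribution. If $n\ge2$, this is false: for a noise-free distribution with bounded density, the fraction can be arbitrarily close to one along a sequence of sample sizes $m$. We also find the accuracy that restores sparsity. Stationary points with excess surrogate risk at most $m^{-\kappa_m/\log\log m}$ are sparse in every dimension if $\kappa_m\to\infty$, and no constant $\kappa_m$ suffices when $n\ge2$. The dichotomy between $n=1$ and $n\ge2$ extends to a class of truncated losses that are smooth at the margin, whereas a corner at the margin gives sparse global minimizers in every dimension.

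## 1. Introduction

The cost of storing and evaluating a kernel support vector machine (SVM) [2] is proportional to its number of support vectors. This paper studies how that number grows in binary classification. Let $(\mathbf x_i,y_i)$, $i\in[m]:=\{1,\dots,m\}$, be independent samples from a distribution $P$ on $X\times\{-1,1\}$, where $X:=[-1,1]^n$. Let $H$ be the reproducing kernel Hilbert space of the Gaussian kernel $k(\mathbf x,\mathbf z)=\exp(-\gamma\|\mathbf x-\mathbf z\|^2)$. The soft-margin SVM with loss $\ell$ selects a decision function $f=w+b$ by solving

$$\min_{w\in H,\ b\in\mathbb R}\ \frac12\|w\|^2+\eta\sum_{i=1}^m\ell\big(1-y_if(\mathbf x_i)\big),\tag{1}$$

where $\gamma,\eta>0$ are fixed. A solution has the form $w=\sum_i\alpha_iy_ik(\cdot,\mathbf x_i)$. The samples with $\alpha_i\ne0$ are its support vectors, and we denote their number by $\mathrm{NSV}$.

### 1.1. Related work

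**a) Convex losses.** Steinwart [3] proved linear lower bounds on NSV for noisy data. For the Gaussian kernel and suitable regularization sequences, $\mathrm{NSV}/m$ tends to twice the Bayes risk under the hinge loss, and to the probability of the noisy region under the squared hinge loss [4]. Bartlett and Tewari [5] treated a wider class of convex losses.

**b) Truncated losses.** Under a truncated loss, badly misclassified samples are not support vectors. The ramp loss is the standard example [6–8], and Collobert et al. [7] advocated it as a way around Steinwart's bound. Wang, Li and Wang [1] introduced the linear $L_{ts}$-SVM, whose loss is the truncated squared hinge

$$\ell_{ts}(t):=\min\{\max\{t,0\},1\}^2.\tag{2}$$

Their Theorem 4.1 places the support vectors in a strip, and their experiments find very few of them, but the number of samples in the strip is not estimated. They leave open whether the advantages persist with a kernel, and whether a smooth loss of similar shape would be worse. The recent paper [9] still describes the sparsity of nonconvex losses as an empirical fact.

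**c) Imposed sparsity.** Sparse classifiers can be obtained by post-processing [10], cardinality constraints [11] or Nyström subspaces [12]. Those results concern modified problems and do not count the support vectors of (1).

**d) Analytic methods.** Steinwart [4] used the analyticity of the Gaussian kernel to control the samples lying exactly on the margin. Polyanskiy and Wu [13] counted zeros of entire functions to prove the sparsity of a mixture estimator. We also borrow two classical devices: dividing an extremal function by its nonreal zeros, as in polynomial extremal problems [14], and applying Dirichlet's approximation theorem to power sums [15].

### 1.2. Gaussian kernel SVM with truncated loss

To compare smooth and nonsmooth losses, we work with the following class.

**Definition 1.1.** A *truncated loss* is a Lipschitz function $\ell$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, has a continuous positive derivative on $(0,1)$, and is convex on $(-\infty,t_0]$ for some $t_0\in(0,1/2]$. It has a *corner at the margin* if $\ell'(0+)>0$. It is *smooth at the margin* if it has a Hölder continuous derivative on $(-\infty,t_0]$.

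The ramp loss has a corner at the margin. The loss $\ell_{ts}$ is smooth at the margin, although it has a corner at $t=1$. The everywhere differentiable loss given by $3t^2-2t^3$ on $[0,1]$ is also smooth at the margin.

Throughout, $\ell$ is a truncated loss and the marginal distribution $P_X$ has a Lebesgue density.

**Definition 1.2.** Model (1) is *universally sparse* if, for every such $P$, almost surely $\mathrm{NSV}/m\to0$ for every sequence of global minimizers.

Consistency alone does not give sparsity. It shows that few samples satisfy $|f(\mathbf x_i)|\le1-\delta$ for fixed $\delta>0$. But when $\ell'(0)=0$, the function $f$ can stay just below $1$ on a large set at almost no cost, and every positive sample in that set is then a support vector. The problem is to decide whether such plateaus occur.

### 1.3. Our contributions

**(i) Universal sparsity with one feature.** For $n=1$, every nonconstant stationary point has $O(\rho^2)$ nonreal zeros in the disk of radius $\rho\ge1$, independently of the data (Theorem 3.2). This excludes plateaus. Hence stationary points whose surrogate risk tends to the Bayes risk, in particular global minimizers, have $o(m)$ support vectors (Theorem 4.1). Nothing is assumed about the noise or the decision boundary.

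**(ii) Failure with two or more features.** For every $n\ge2$ and every truncated loss that is smooth at the margin, we construct a noise-free distribution with bounded density that forces a plateau at infinitely many sample sizes. At those sizes, $\mathrm{NSV}/m$ exceeds any prescribed number below one (Theorem 5.1).

**(iii) A sharp accuracy threshold.** For $\ell_{ts}$ and every $n$, stationary points with excess surrogate risk at most $m^{-\kappa_m/\log\log m}$ are sparse if $\kappa_m\to\infty$ (Theorem 4.2). For $n\ge2$, no constant $\kappa_m$ suffices (Theorem 5.1). Global minimizers meet the condition when the density is bounded and the sign of a nonzero entire function is a Bayes classifier (Corollary 4.1).

**(iv) The role of nonsmoothness.** For the two types of loss in Definition 1.1, model (1) is universally sparse if and only if $n=1$ or the loss has a corner at the margin (Corollary 5.1). The corner of $\ell_{ts}$ at the truncation point has no effect on this property.

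### 1.4. Organization

Section 2 collects estimates for the Gaussian space. Section 3 develops the optimality theory. Section 4 bounds the number of support vectors, Section 5 constructs the counterexample, and Section 6 concludes.

### 1.5. Notation

Table 1 lists the main notation. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $n,\gamma,\eta,\ell$, and may change from line to line.

**Table 1.** List of notations.

| Notation | Description |
|---|---|
| $\lambda$, $\Lambda_m$ | $1/(2\eta m)$ and $\log m/\log\log m$ |
| $R^*$ | The Bayes risk of $P$ |
| $L(f)$ | The surrogate risk $\mathbb E\,\ell(1-yf(\mathbf x))$ |
| $\mathcal E(f)$ | $L(f)-R^*$, an upper bound on the excess classification error |
| $\lvert E\rvert$ | The Lebesgue measure of $E$ |
| $\omega(s)$ | $\sup\{P_X(E):\lvert E\rvert\le s\}$, which tends to $0$ as $s\to0$ |
| $M_\delta(f)$ | The set of $\mathbf x\in X$ with $1-\delta\le\lvert f(\mathbf x)\rvert\le1+\delta$ |

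## 2. Preliminaries

### 2.1. The Gaussian space

The functions $\big((2\gamma)^{|\mathbf j|}/\mathbf j!\big)^{1/2}\mathbf x^{\mathbf j}e^{-\gamma\|\mathbf x\|^2}$, $\mathbf j\in\mathbb N_0^n$, form an orthonormal basis of $H$ [16]. We need the following consequences.

**Lemma 2.1.** *Let $w\in H$ and $N\ge1$.*

*(i) The function $w$ is entire, and $|w(\mathbf z)|\le\|w\|e^{2\gamma\|\operatorname{Im}\mathbf z\|^2}$.*

*(ii) Some polynomial $p$ of degree less than $N$ satisfies $\sup_X|w-p|\le C^NN^{-N/2}\|w\|$.*

*(iii) Every real polynomial $p$ of degree at most $N$ satisfies $\|p\,e^{-\gamma\|\cdot\|^2}\|\le C^NN^{N/2}\sup_X|p|$.*

*(iv) If $n=1$, then $H$ consists of the entire functions $v$, real on $\mathbb R$, for which*

$$\|v\|^2=\frac{2\gamma}{\pi}\int_{\mathbb C}|v(z)|^2e^{-4\gamma(\operatorname{Im}z)^2}\,dA(z)<\infty .$$

**Proof.** The squared moduli of the basis functions at $\mathbf z$ sum to $e^{4\gamma\|\operatorname{Im}\mathbf z\|^2}$, which gives (i). For (ii), take the Taylor polynomial at the origin and apply Cauchy's estimate to $s\mapsto w(s\mathbf x)$ on $|s|=2\sqrt N$. For (iii), the coefficients of $p$ are at most $C^N\sup_X|p|$ in modulus, and $\mathbf j!\le N^N$. For (iv), expand $v(z)e^{\gamma z^2}$ in a power series and integrate in polar coordinates. □

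### 2.2. Sublevel sets and uniform convergence

We use two known inequalities. By the Remez inequality of Brudnyi and Ganzburg [17], a polynomial $p$ of degree at most $N$ and a set $E\subset X$ of positive measure satisfy

$$\sup_X|p|\le(4n|X|/|E|)^N\sup_E|p|.\tag{3}$$

By the sublevel set estimate [18], a smooth real function $u$ with $|u^{(j)}|\ge A>0$ on an interval $I$, where $j\ge1$, satisfies

$$|\{x\in I:|u(x)|\le\delta\}|\le C_j(\delta/A)^{1/j}.\tag{4}$$

**Lemma 2.2.** *Let $m$ be large. If $f=w+b$ has a zero in $X$ and $\|w\|\le m$, then $|M_\delta(f)|\le C\delta^{1/(6\Lambda_m)}$ for all $\delta\in[1/m,1]$.*

**Proof.** Put $N=\lceil5\Lambda_m\rceil\le6\Lambda_m$, so that $C^NN^{-N/2}=m^{-5/2+o(1)}$. By Lemma 2.1(ii), a polynomial $p$ of degree less than $N$ approximates $f-1$ within $1/(2m)$ on $X$. We have $\sup_X|p|\ge1/2$, while $|p|\le2\delta$ on $E=\{|f-1|\le\delta\}$. Now (3) gives $|E|\le4n|X|(4\delta)^{1/N}$. The same argument applies to $f+1$. □

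**Lemma 2.3.** *Let $m\ge m_0(n,\gamma)$, and let $\psi:\mathbb R\to[0,1]$ be $m$-Lipschitz and constant on each of $(-\infty,-2]$ and $[2,\infty)$. With probability at least $1-m^{-2}$, all $f=w+b$ with $\|w\|\le m$ satisfy*

$$\Big|\frac1m\sum_{i=1}^m\psi(y_if(\mathbf x_i))-\mathbb E\,\psi(yf(\mathbf x))\Big|\le m^{-1/3}.$$

**Proof.** Since $|w|\le m$ on $X$, we may assume $|b|\le m+2$. Put $N=\lceil\log m\rceil$. By Lemma 2.1(ii), $f$ is uniformly within $m^{-2}$ of a polynomial of degree less than $N$ that is bounded by $3m$ on $X$. These polynomials have an $m^{-2}$-net of size at most $(9m^3)^{N^n}$. Replacing $f$ by a net point changes $\psi(yf)$ by at most $2/m$. At each net point, Hoeffding's inequality bounds the probability of a deviation above $m^{-1/3}/2$ by $2\exp(-m^{1/3}/2)$. A union bound finishes the proof. □

We apply Lemma 2.3 to a bounded number of functions $\psi$ for each $m$. By the Borel–Cantelli lemma, its conclusions then hold almost surely for all large $m$.

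## 3. Optimality theory of the Gaussian kernel SVM

**Definition 3.1.** The function $f=w+b$ is a *stationary point* of (1) if, with $d_i:=1-y_if(\mathbf x_i)$, there are numbers $\alpha_i$ such that

$$w=\sum_{i=1}^m\alpha_iy_ik(\cdot,\mathbf x_i),\qquad\sum_{i=1}^m\alpha_iy_i=0,\qquad\alpha_i\in\eta\,\partial\ell(d_i),\tag{5}$$

where $\partial$ is the Clarke subdifferential.

Every local minimizer is stationary [19], and so is the kernel form of every proximal stationary point of [1]. Global minimizers exist, because (1) can be restricted to the compact set on which $w$ lies in the span of the $k(\cdot,\mathbf x_i)$, $\|w\|^2\le2\eta m$ and $|b|\le\|w\|+1$.

The $\mathbf x_i$ are almost surely distinct, so the functions $k(\cdot,\mathbf x_i)$ are linearly independent. Thus $w$ determines the $\alpha_i$, and $\mathrm{NSV}=0$ if $w=0$.

**Lemma 3.1.** *At a stationary point, all $\alpha_i$ are nonnegative. Every support vector has $0\le d_i\le1$, and every sample with $0<d_i<1$ is a support vector. Moreover,*

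$$\|w\|^2=\sum_{i=1}^m\alpha_iy_if(\mathbf x_i)\le Cm,\tag{6}$$

*and each term of the sum is nonnegative. If $w\ne0$, then $f$ has a zero in $X$ and $|b|\le\|w\|$.*

**Proof.** The set $\partial\ell(t)$ is contained in $[0,C]$. It equals $\{0\}$ outside $[0,1]$ and $\{\ell'(t)\}$ on $(0,1)$. This gives the first claims, and taking the inner product of (5) with $w$ gives (6). If $w\ne0$, then $\sum_i\alpha_iy_i=0$ shows that both classes contain support vectors. So $f\ge0$ at one point of $X$ and $f\le0$ at another. Hence $f(\mathbf x)=0$ for some $\mathbf x\in X$, and $|b|=|w(\mathbf x)|\le\|w\|$. □

The next theorem gives consistency and reduces sparsity to a bound on $|M_\delta(f)|$.

**Theorem 3.1** (Consistency and counting). *Almost surely, the following hold for all large $m$.*

*(i) Every global minimizer $\hat f=\hat w+\hat b$ satisfies*

$$\lambda\|\hat w\|^2+\mathcal E(\hat f)\le\inf_{\|w\|\le m,\ b\in\mathbb R}\big\{\lambda\|w\|^2+\mathcal E(w+b)\big\}+2m^{-1/3},\tag{7}$$

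*and the right side tends to zero.*

*(ii) Every stationary point $f$ satisfies, for all $\delta\in[1/m,1]$,*

$$\frac{\mathrm{NSV}}m\le\frac{2\mathcal E(f)}{\ell(\delta)}+\omega\big(|M_\delta(f)|\big)+m^{-1/3}.\tag{8}$$

**Proof.** By (6), all stationary points have $\|w\|\le m$ when $m$ is large.

(i) Divide (1) by $\eta m$ and apply Lemma 2.3 with $\psi(s)=\ell(1-s)$. This gives (7). A Bayes classifier $f^*$ with values $\pm1$ has $L(f^*)=R^*$. By Lemma 2.1(iii), $H$ is dense in $C(X)$ and hence in $L^1(P_X)$. As $\ell$ is Lipschitz, $\inf_H\mathcal E=0$. Since $\lambda\to0$, the right side of (7) tends to zero.

(ii) Fix $\mathbf x$ with $f(\mathbf x)\ge0$, and put $q=P(y=1\mid\mathbf x)$ and $s=\ell(1-|f(\mathbf x)|)$. The conditional excess risk is $qs+1-q-\min\{q,1-q\}\ge s/2$. The case $f(\mathbf x)<0$ is symmetric. Therefore

$$\mathbb E\,\ell(1-|f(\mathbf x)|)\le2\mathcal E(f),\tag{9}$$

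and so $P_X(|f|\le1-\delta)\le2\mathcal E(f)/\ell(\delta)$. Support vectors satisfy $|f(\mathbf x_i)|\le1$. Applying Lemma 2.3 to a function $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-1-1/m,1+1/m]$ gives (8). □

Our next result is deterministic. It rests on the fact that no support vector lies on the wrong side of the decision boundary.

**Theorem 3.2** (Few nonreal zeros). *Let $n=1$, and let $f=w+b$ be a stationary point with $w\neq0$ for any training set in $X$. For every $\rho\ge1$, the function $f$ has at most $C\rho^2$ nonreal zeros in $|z|\le\rho$, counted with multiplicity. The constant $C$ depends only on $\gamma$.*

**Proof.** By (6), $f\not\equiv0$. Let $q$ be the monic polynomial with these zeros, and let $s$ be its degree. The zeros come in conjugate pairs, so we may assume $s\ge2$, and $0<q\le(2\rho)^s$ on $X$. Define

$$v:=(2\rho)^sf/q .$$

This function is entire and real on $\mathbb R$. For $|z|\ge6\rho$,

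$$|v(z)|\le(3\rho/|z|)^s|f(z)|\le2^{-s}\big(|w(z)|+(6\rho/|z|)^2|b|\big).$$

Recall that $|b|\le\|w\|$. For $|z|\le6\rho$, the maximum principle and Lemma 2.1(i) therefore give $|v(z)|\le2^{1-s}e^{72\gamma\rho^2}\|w\|$. Inserting both bounds in Lemma 2.1(iv), we obtain $v\in H$ and $\|v\|\le2^{-s}e^{C\rho^2}\|w\|$.

On the other hand, $(2\rho)^s/q\ge1$ on $X$ and the terms in (6) are nonnegative. Hence

$$\langle w,v\rangle=\sum_i\alpha_iy_iv(x_i)\ge\sum_i\alpha_iy_if(x_i)=\|w\|^2 .$$

Thus $\|v\|\ge\|w\|$, which gives $2^s\le e^{C\rho^2}$. □

## 4. Support vectors of the Gaussian kernel SVM

### 4.1. One feature

We first deduce from Theorem 3.2 that stationary points have no plateaus, however large their norm is.

**Lemma 4.1.** *Under the assumptions of Theorem 3.2, $|M_\delta(f)|\le C\delta^c$ for all $\delta\in(0,1]$, where $C$ and $c$ depend only on $\gamma$.*

**Proof.** We may assume $\delta\le1/2$. Put $u=\log|f|$, so that $|u|\le2\delta$ on $M_\delta(f)$. The function $f$ is entire of order at most two. Hadamard's factorization gives, for even $j\ge4$ and real $x$ with $f(x)\ne0$,

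$$-\frac{u^{(j)}(x)}{(j-1)!}=\sum_{z:\,f(z)=0}\operatorname{Re}\,(x-z)^{-j}.\tag{10}$$

Let $I$ be a component of $\{x\in X:f(x)\ne0\}$ and let $x\in I$. We divide the zeros into three groups.

(i) *Real zeros.* Their terms are positive. By Lemma 3.1, an endpoint of $I$ is a zero. So they contribute at least $|I|^{-j}\ge2^{-j}$.

(ii) *Nonreal zeros with $|z|>5$.* Here $|x-z|\ge4|z|/5>4$. Theorem 3.2 and summation over dyadic annuli give $\sum|z|^{-4}\le C$. The contribution is therefore at most $C4^{-j}$ in modulus. Fix an even $j_0\ge4$ such that this is at most $2^{-j-1}$ for all $j\ge j_0$.

(iii) *Nonreal zeros with $|z|\le5$.* By Theorem 3.2 there are at most $s_0=s_0(\gamma)$ of them. By Dirichlet's simultaneous approximation theorem, there is $j\in\{j_0,2j_0,\dots,4^{s_0}j_0\}$ for which all the angles $j\arg(x-z)$ are within $\pi/2$ of $2\pi\mathbb Z$. For this $j$, their terms are nonnegative.

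The sign of $\operatorname{Re}(x-z)^{-j}$ is that of the monic real polynomial $\operatorname{Re}(x-\bar z)^j$. The roots of these polynomials, for all $z$ and $j$ in (iii), cut $I$ into at most $C$ intervals. On each of them one value of $j$ works throughout, and (10) gives $|u^{(j)}|\ge|I|^{-j}$. By (4),

$$|M_\delta(f)\cap I|\le C|I|\,\delta^{c},\qquad c:=1/(4^{s_0}j_0).$$

Summing over the components $I$ completes the proof. □

**Theorem 4.1** (Universal sparsity). *Let $n=1$. Almost surely, every sequence of stationary points $f_m$ with $\mathcal E(f_m)\to0$ satisfies $\mathrm{NSV}/m\to0$. In particular, (1) is universally sparse.*

*If $\ell=\ell_{ts}$ and $P_X$ has density at most $B$, then almost surely, for all large $m$, every stationary point $f$ satisfies*

$$\mathrm{NSV}/m\le C(1+B)\big(\mathcal E(f)+1/m\big)^{c}.$$

**Proof.** We may assume $w\neq0$. By (8) and Lemma 4.1, $\limsup\mathrm{NSV}/m\le\omega(C\delta^c)$ for every fixed $\delta\in(0,1]$. Let $\delta\to0$. Theorem 3.1(i) shows that this applies to global minimizers. For the last claim, take $\delta=\max\{\mathcal E(f)^{1/3},1/m\}$ in (8) and use $\omega(s)\le Bs$. □

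### 4.2. Any number of features

For general $n$ we use Lemma 2.2 in place of Lemma 4.1. This requires a rate of convergence, although one slower than every power of $m$ is enough.

**Theorem 4.2** (Accuracy implies sparsity). *Let $\ell=\ell_{ts}$ and $n\ge1$. Almost surely, along any sequence of sample sizes tending to infinity, stationary points $f_m$ with*

$$\mathcal E(f_m)\le e^{-\kappa_m\Lambda_m}=m^{-\kappa_m/\log\log m},\qquad\kappa_m\to\infty,$$

*satisfy $\mathrm{NSV}/m\to0$.*

**Proof.** We may assume $w\ne0$. Put $\delta=\max\{\mathcal E(f_m)^{1/3},1/m\}$. The first term in (8) is at most $2\mathcal E(f_m)^{1/3}$. Lemmas 2.2 and 3.1 give $|M_\delta(f_m)|\le C\max\{e^{-\kappa_m/18},(\log m)^{-1/6}\}$, which tends to zero. □

**Corollary 4.1.** *Let $\ell=\ell_{ts}$ and let $P_X$ have a bounded density. Suppose that $\operatorname{sign}g$ is a Bayes classifier, where $g\not\equiv0$ is entire and real on $\mathbb R^n$. Then almost surely $\mathrm{NSV}/m\to0$ for every sequence of global minimizers.*

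**Proof.** At each zero of $g$, some directional derivative of finite order is nonzero. Thus (4), Fubini's theorem and compactness give $P_X(|g|\le s)\le C_gs^{c_g}$, with positive constants depending on $g$ and $P$.

Fix $\kappa>0$ and put $N=\lfloor\Lambda_m/2\rfloor$. Let $p$ be the Taylor polynomial of degree $N$ of the entire function $g\,e^{\gamma\|\mathbf x\|^2}$. For large $m$ we have $|p\,e^{-\gamma\|\mathbf x\|^2}-g|\le e^{-\kappa N}$ on $X$. Put $w=e^{\kappa N}p\,e^{-\gamma\|\mathbf x\|^2}$. Lemma 2.1(iii) gives $\|w\|^2\le m^{1/2+o(1)}$. Also $w\operatorname{sign}g\ge1$ wherever $|g|\ge2e^{-\kappa N}$, so $\mathcal E(w)\le C_g(2e^{-\kappa N})^{c_g}$.

By (7), $\limsup\mathcal E(\hat f)^{1/\Lambda_m}\le e^{-c_g\kappa/2}$. Since $\kappa$ is arbitrary, Theorem 4.2 applies. □

The corollary covers, for example, two distinct Gaussian mixtures restricted to $X$, with labels flipped at any constant rate below $1/2$. When the loss has a corner at the margin, no rate is needed.

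**Theorem 4.3.** *If $\ell$ has a corner at the margin, then (1) is universally sparse for every $n$.*

**Proof.** Let $f=w+b$ be a global minimizer with $w\ne0$. By (7), $\mathcal E(f)\to0$ and $\|w\|^2=o(m)$. We count the support vectors in three cases.

(i) For $t_0\le d_i\le1$, use (9) and Lemma 2.3 with $\psi(s)=\ell(1-|s|)$. The fraction of such samples is at most $(2\mathcal E(f)+m^{-1/3})/\ell(t_0)$.

(ii) For $0<d_i<t_0$, convexity gives $\alpha_iy_if(\mathbf x_i)\ge\eta\ell'(0+)/2$. By (6), there are at most $C\|w\|^2$ such samples.

(iii) For $d_i=0$, use Lemma 2.3 with $\psi(s)=\max\{1-m|s-1|,0\}$, and then Lemma 2.2 with $\delta=1/m$. The fraction is at most $\omega(C(\log m)^{-1/6})+m^{-1/3}$.

All three counts are $o(m)$. □

## 5. Failure of sparsity with several features

In this section $n\ge2$ and $\ell$ is smooth at the margin. Write $\mathbf x=(r\cos\theta,r\sin\theta,\mathbf x')$ and $\operatorname{cyl}(V):=\{\mathbf x\in X:r\in V\}$.

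The construction uses a function that behaves like $(2r)^D\cos D\theta$, which is very small near the axis $r=0$ and oscillates rapidly near $r=1$. We place a small amount of data on both sides of its nodal lines. These data force every global minimizer to have a plateau near the axis, where most of the probability lies. We then repeat the step for a sequence of frequencies $D$.

### 5.1. A quadrature formula on the circle

**Lemma 5.1.** *Let $D\geq 2$ be even and $\varphi(\theta)=a\cos D\theta+\varphi_0(\theta)$, where $\varphi_0$ is a real trigonometric polynomial of degree at most $D/2$ with $\max|\varphi_0|+1\le a/4$. For a closed interval $J\subset[0,1/2]$ of positive length, define a measure on the circle by*

$$d\nu=c_J\,a^2|\sin D\theta|\,\mathbf 1\{1-|\varphi|\in J\}\,d\theta,\qquad c_J:=\frac{\pi}{4\int_J(1-t)\,dt}.$$

*Then $\nu$ has mass at most $Ca$, and every trigonometric polynomial $p$ of degree less than $3D/2$ satisfies*

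$$\int p\operatorname{sign}\varphi\,d\nu=\int_0^{2\pi}p\cos D\theta\,d\theta,\qquad\max|p|\le CD\int|p|\,d\nu,$$

*where $C$ is an absolute constant.*

**Proof.** Fix $u\in[1/2,1]$. At the points $j\pi/D$, the function $\varphi$ alternates in sign and has modulus greater than $1$. Hence $\varphi^2-u^2$ has $4D$ distinct real zeros $\theta_l$ in a period. Its degree is $2D$, so these are all its zeros.

At each $\theta_l$ we have $|\cos D\theta_l|\le1/4$, and Bernstein's inequality gives $|\varphi_0'|\le aD/8$. Therefore $|\sin D\theta_l|\ge0.9$, $|\varphi'(\theta_l)|\ge aD/2$, and $\varphi'(\theta_l)$ has the sign of $-\sin D\theta_l$.

Put $z=e^{i\theta}$. As $z\to\infty$,

$$\frac{p\sin D\theta}{\varphi^2-u^2}=\frac{2}{ia^2}\,p\,z^{-D}\big(1+O(|z|^{-D/2})\big)=\frac{2}{ia^2}\,p\,z^{-D}+O(|z|^{-1}).$$

As $z\to0$, the same function equals $-\frac{2}{ia^2}p\,z^D+O(|z|)$. Integrating around a tall rectangle of width $2\pi$ in the $\theta$-plane shows that its residues sum to $-\frac2{\pi a^2}\int_0^{2\pi}p\cos D\theta\,d\theta$. Evaluating the residues gives

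$$\sum_l\frac{p(\theta_l)\operatorname{sign}\varphi(\theta_l)\,|\sin D\theta_l|}{|\varphi'(\theta_l)|}=\frac{4u}{\pi a^2}\int_0^{2\pi}p\cos D\theta\,d\theta.\tag{11}$$

Next, $p/(\varphi^2-u^2)$ tends to zero as $\operatorname{Im}\theta\to\pm\infty$, so its partial fraction expansion is

$$\frac{p(\theta)}{\varphi(\theta)^2-u^2}=\sum_l\frac{p(\theta_l)}{4\varphi(\theta_l)\varphi'(\theta_l)}\cot\frac{\theta-\theta_l}2 .$$

We have $|(\varphi^2)'|\le3a^2D$ on $\mathbb R$, and $|\cot(s/2)|\le2/|s|$ for $0<|s|\le\pi$. It follows that

$$\max|p|\le3a^2D\sum_l\frac{|p(\theta_l)|}{|\varphi'(\theta_l)|}.\tag{12}$$

Finally, integrate (11), (12) and the bound $\sum_l1/|\varphi'(\theta_l)|\le8/a$ over $u\in1-J$, and substitute $u=|\varphi(\theta)|$. Since $\pi/4\le c_J|J|\le\pi/2$, this yields the three claims. □

### 5.2. Forcing a plateau at one sample size

In the next lemma, $K_\pm$ carry the data placed at earlier stages. It is essential that $\beta$ does not depend on them. We say that a measure is *carried by $K_\pm$* if it is concentrated on $(K_+\times\{1\})\cup(K_-\times\{-1\})$.

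**Lemma 5.2.** *For every $\kappa>0$ there is $\beta\in(0,1/2)$ with the following property. Let $P_0$ be a measure of mass $p_0\le1$ on $\operatorname{cyl}([0,\beta])\times\{1\}$. Let $W\subset[0.99,1]$ be a finite union of closed intervals with $|W|\le0.004$, and let $K_\pm\subset\operatorname{cyl}(W)$ be disjoint compact sets. For every sufficiently large multiple $D$ of $10$ there exist*

- *an integer $m=D^De^{O(D)}$;*
- *a finite union of closed intervals $W'\subset[0.99,1]\setminus W$ with $|W'|=2D^{-2}$;*
- *a measure $Q$ with Lebesgue density at most $e^{-D}$, carried by disjoint compact sets $K'_\pm\subset\operatorname{cyl}(W')$,*

*for which the following holds. Suppose that $P=P_0+Q+P_{\rm old}+P_{\rm rest}$ is a probability distribution, where the nonnegative measure $P_{\rm old}$ is carried by $K_\pm$ and the nonnegative measure $P_{\rm rest}$ has mass at most $1/m$. Then, with probability at least $1-2m^{-2}$, every global minimizer $\hat f$ for $m$ samples satisfies*

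$$\mathcal E(\hat f)\le e^{-\kappa\Lambda_m},\qquad\mathrm{NSV}/m\ge p_0-1/D.$$

**Proof.** The threshold for $D$ may depend on all the given objects. The constants, including those in $O(D)$, do not depend on $P_0$, $W$ or $K_\pm$. From Step 4 on they may depend on $\kappa$.

*Step 1: the rings.* Fix a finite union of closed intervals $V\subset[0.99,1]\setminus W$ with $|V|\ge0.005$. For large $D$, it contains $2D$ intervals of length $D^{-3}$ whose left endpoints $r_l$ are at least $10^{-3}/D$ apart. Let $W'$ be their union and $U=\operatorname{cyl}(W')$. Let $\Pi$ be the space of real polynomials of degree less than $3D/2$. We claim that

$$\sup_X|p|\le C^D\int_U|p|\,d\mathbf x,\qquad p\in\Pi.\tag{13}$$

For fixed $\theta$ and $\mathbf x'$, interpolate $p$ in the variable $r$ at the nodes $r_l+s$, where $0\le s\le D^{-3}$. With the nodes in increasing order and $0\le l<2D$, the $l$th Lagrange polynomial is bounded on $[0,2]$ by $(2000D)^{2D-1}/(l!\,(2D-1-l)!)\le C^D$. Averaging over $s$ gives $\sup_{0\le r\le2}|p|\le C^D\int_{W'}|p|\,dr$. In $\theta$ and in each coordinate of $\mathbf x'$, Nikolskii's inequality [14] bounds the maximum by $CD^2$ times the integral. Applying these bounds one variable at a time proves (13).

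*Step 2: the target function.* For $A>0$ put

$$w_1:=A\int_Uk(\cdot,\mathbf z)\cos(D\theta_{\mathbf z})\,d\mathbf z .$$

We have $\int_0^{2\pi}e^{s\cos(\theta-\theta')}\cos D\theta'\,d\theta'=2\pi I_D(s)\cos D\theta$, where the Bessel function $I_D(s)$ lies between $(s/2)^D/D!$ and $e^{s^2/4}(s/2)^D/D!$ for $s\ge0$. Hence $w_1=a(r,\mathbf x')\cos D\theta$, and we can fix $A=D^De^{O(D)}$ so that

$$(2r)^D\le a(r,\mathbf x')\le C_1(2r)^D\quad\text{on }X,\qquad C_1=C_1(n,\gamma).\tag{14}$$

We next add a term of much smaller norm that classifies the earlier data. By the Weierstrass theorem there is a polynomial $g$, independent of $D$, with $|g|\le1/16$ on $\operatorname{cyl}(V)$ and $\pm g\,e^{-\gamma\|\mathbf x\|^2}\ge2C_1+6$ on $K_\pm$. Put $h=D/10$ and

$$T(s):=\sum_{j=0}^h\binom{4h}j(s-1)^j,\qquad w_0:=2^Dr^{2h}T(r^2)\,g(\mathbf x)\,e^{-\gamma\|\mathbf x\|^2}.$$

Then $|T|\le16^h$ on $[0,2]$, and $|T(s)-s^{4h}|\le0.32^h\le s^{4h}/2$ on $[0.98,1]$. So $r^{2h}T(r^2)/r^D\in[1/2,3/2]$ for $r\in[0.99,1]$. The polynomial factor of $w_0$ has degree at most $4h+\deg g\le D/2$. Lemma 2.1(iii) and (14) now give, for large $D$,

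$$\|w_0\|\le D^{D/4}e^{O(D)},\qquad|w_0+w_1|\le(4\beta^{1/5})^D\ \text{ on }\operatorname{cyl}([0,\beta]).\tag{15}$$

For a number $\varepsilon\in[0,1]$ to be chosen below, define

$$w:=w_0+w_1,\qquad f:=w+1-\varepsilon,\qquad d:=1-yf .$$

On $K_\pm$ we have $\pm f\ge3(2r)^D-1\ge1$, so $f$ has zero loss under $P_{\rm old}$.

*Step 3: the quadrature measure.* On $U$ we have $|w_0|\le a/8$ and $a\ge1.98^D$. Thus, on each circle in $U$ with fixed $(r,\mathbf x')$, the function $f$ satisfies the assumptions of Lemma 5.1. For an interval $J\subset[0,1/2]$ to be chosen below, put

$$K'_\pm:=\{\mathbf x\in U:1\mp f(\mathbf x)\in J\}.$$

Let $\nu$ be the measure carried by $K'_\pm$ with density $c_Ja^2|\sin D\theta|$. Integrating Lemma 5.1 over the circles and using (13), we obtain

$$\int yp\,d\nu=\int_Up\cos D\theta\,d\mathbf x,\qquad\sup_X|p|\le Z\int|p|\,d\nu,\qquad p\in\Pi,\tag{16}$$

where $Z=C_2^D$ and $C_2=C_2(n,\gamma)\geq 2$. Enlarging $C_2$, we may also assume that the mass of $\nu$, $\sup_Ua^2$ and $\|w_1\|^2/A=\int_Ua\cos^2D\theta\,d\mathbf x$ are all at most $Z$. Neither $A$ nor $Z$ depends on $\varepsilon$, $J$ or $\beta$.

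*Step 4: the parameters and the measure $Q$.* Put $\tau=Z^{-3}$. Choose $J\subset(0,t_0)$ so that $\ell'$ equals $\tau/2$ and $\tau$ at its endpoints. Hölder continuity gives $|J|\ge e^{-CD}$. Hence $12c_JZ^2/\tau\le e^{C_3D}$ for a constant $C_3$.

Fix a constant $\kappa'\ge C_3+1$ so large that $2e^{-\kappa'D}\le\tau$ and $12Z^2e^{-\kappa'D}\le e^{-2\kappa D}$. Choose $\sigma\in[e^{-\kappa'D}/2,e^{-\kappa'D}]$ so that

$$m:=A/(4\eta\sigma Z)$$

is an integer. Then $\lambda A=2\sigma Z$, $m=D^De^{O(D)}$ and $\Lambda_m=(1+o(1))D$.

Choose $\varepsilon\in(0,t_0/2)$ with $\ell'(\varepsilon)=\sigma$. By Hölder continuity there is $\xi=e^{-C_4D}$, with $C_4>0$ constant, such that $\ell'$ varies by at most $\sigma/8$ on subintervals of $(-\infty,t_0]$ of length $\xi$. Now fix $\beta$ by $4\beta^{1/5}=e^{-C_4}$. It depends only on $n,\gamma,\eta,\ell,\kappa$. By (15), $|d-\varepsilon|\le\xi$ on the support of $P_0$, so there

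$$7\sigma/8\le\ell'(d)\le2\sigma\le\tau.\tag{17}$$

By (16) and (17), the functional $p\mapsto\int\ell'(d)p\,dP_0$ on $\Pi$ has norm at most $2\sigma Z$ with respect to $L^1(\nu)$. The Hahn–Banach theorem gives a function $\zeta$ with $|\zeta|\le2\sigma Z$ and $\int\ell'(d)p\,dP_0=\int\zeta yp\,d\nu$ for $p\in\Pi$. Define

$$dQ:=\frac{4\sigma Z-\zeta}{\ell'(d)}\,d\nu,\qquad P_1:=P_0+Q,\qquad d\mu:=\ell'(d)\,dP_1 .$$

The density of $Q$ is nonnegative and at most $12\sigma c_JZ^2/\tau\le e^{-D}$. The measure $\mu$ has mass at most $8\sigma Z^2$ and satisfies

$$2\sigma Z\,\nu\le\mu\le\tau P_1,\qquad\int yp\,d\mu=4\sigma Z\int_Up\cos D\theta\,d\mathbf x\quad(p\in\Pi).\tag{18}$$

For $v\in H$ we have $2\lambda\langle w_1,v\rangle=4\sigma Z\int_Uv\cos D\theta\,d\mathbf x$. By Lemma 2.1(ii), $v$ is uniformly within $D^{-3D/4}e^{O(D)}\|v\|$ of $\Pi$. Also $\lambda\|w_0\|\le D^{-3D/4}e^{O(D)}$ by (15), and $\int y\,d\mu=0$ by (18). Consequently

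$$\Big|\int y(v+b')\,d\mu-2\lambda\langle w,v\rangle\Big|\le D^{-3D/4}e^{O(D)}\|v\|,\qquad v\in H,\ b'\in\mathbb R.\tag{19}$$

When $\|v\|\le C\sqrt m$, both this error and the uniform distance from $v$ to $\Pi$ are at most $e_D:=D^{-D/5}$. Note that $e_D$ decays faster than any exponential in $D$, and that $3m^{-1/3}\le e_D$.

*Step 5: a bound on global minimizers.* We have $\lambda\|w_1\|^2\le2\sigma Z^2$, and hence $\lambda\|w\|^2\le3\sigma Z^2$. Convexity gives $\ell(d)\le\ell'(d)$ on the support of $P_1$, so $L(f)\le8\sigma Z^2+1/m$.

Work on the event of Lemma 2.3 for $\psi(s)=\ell(1-s)$. Let $\hat f=\hat w+\hat b$ be a global minimizer and $\hat d=1-y\hat f$. Both $\|w\|$ and $\|\hat w\|$ are at most $\sqrt{2\eta m}$. Comparing $\hat f$ with $f$ gives

$$\lambda\|\hat w\|^2+L(\hat f)\le\lambda\|w\|^2+\int\ell(d)\,dP_1+e_D\le12\sigma Z^2.\tag{20}$$

In particular, $\mathcal E(\hat f)\le e^{-2\kappa D}\le e^{-\kappa\Lambda_m}$, which is the first assertion.

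Put $S=\sup_X|\hat f|$. By (19) and (20),

$$\int y\hat f\,d\mu\le\lambda\|w\|^2+\lambda\|\hat w\|^2+e_D\le16\sigma Z^2 .$$

By (18) and (20), $\mu(y\hat f<0)\le\tau L(\hat f)\le12\tau\sigma Z^2$. Hence $\int|\hat f|\,d\mu\le16\sigma Z^2+24\tau\sigma Z^2S$, and (18) yields

$$\int|\hat f|\,d\nu\le8Z+12\tau ZS .$$

Apply (16) to a polynomial within $e_D$ of $\hat f$. This gives $S\le9Z^2+12\tau Z^2S$. Since $\tau=Z^{-3}$, we conclude that $S\le10Z^2$ for large $D$.

*Step 6: the plateau.* Let $\Phi:=\ell(\hat d)-\ell(d)-\ell'(d)(\hat d-d)$. Since $\hat d-d=-y(\hat f-f)$, inequalities (19) and (20) give

$$\int\Phi\,dP_1\le\lambda\|w\|^2-\lambda\|\hat w\|^2+2\lambda\langle w,\hat w-w\rangle+2e_D=-\lambda\|\hat w-w\|^2+2e_D.\tag{21}$$

On the support of $P_1$ we have three pointwise bounds.

(i) If $\hat d\le t_0$, then $\Phi\ge0$ by convexity.

(ii) If $\hat d>t_0$, then $\Phi\ge\ell(t_0)-\tau(2+S)\ge\ell(t_0)/2$ by Step 5.

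(iii) On the support of $P_0$, if $\hat d\le\xi$, then $\Phi=\int_{\hat d}^d(\ell'(d)-\ell'(t))\,dt\ge\xi\sigma/2$. Indeed, $\ell'\le\sigma/4$ on $(-\infty,2\xi]$, so (17) shows that $d>2\xi$ and that the integrand is at least $\sigma/2$ on $[\xi,2\xi]$.

Together with (21), these bounds give

$$P_0\big(\hat d\notin[\xi,t_0]\big)\le4e_D/(\xi\sigma)\le1/(2D).$$

Finally, apply Lemma 2.3 to a function $\psi$ that equals $1$ on $[1-t_0,1-\xi]$ and vanishes outside $(0,1)$. It can be chosen with Lipschitz constant $1/\xi\le m$. We find that at least $(p_0-1/D)m$ samples have $0<\hat d_i<1$. By Lemma 3.1, they are support vectors. The two applications of Lemma 2.3 fail with total probability at most $2m^{-2}$. □

### 5.3. A fixed distribution with many support vectors

**Theorem 5.1** (Failure of universal sparsity). *Let $n\ge2$ and let $\ell$ be smooth at the margin. For all $\gamma,\eta,\kappa>0$ and $\vartheta\in(0,1)$, there are a distribution $P$ with bounded marginal density and $R^*=0$, and sample sizes $m_1<m_2<\cdots$, with the following property. Almost surely, for all large $j$, every global minimizer $\hat f$ of (1) with $m=m_j$ satisfies*

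$$\mathcal E(\hat f)\le m^{-\kappa/\log\log m}\qquad\text{and}\qquad\mathrm{NSV}\ge(1-\vartheta)m .$$

**Proof.** Take $\beta$ from Lemma 5.2, and let $P_0$ be uniform on $\operatorname{cyl}([0,\beta])\times\{1\}$ with mass $1-\vartheta/2$. Start with $W=W_0:=[0.99,0.992]$, $K_+=\operatorname{cyl}(W_0)$ and $K_-=\emptyset$.

At stage $j\ge1$, apply Lemma 5.2 with a frequency $D_j$ to obtain $m_j$ and $Q_j$. Then add $W'$ to $W$ and $K'_\pm$ to $K_\pm$. With $m_0:=1$, choose $D_j$ so large that

$$m_j>m_{j-1},\qquad D_j\ge2/\vartheta,\qquad2D_j^{-2}\le0.002\cdot2^{-j},\qquad2^ne^{-D_j}\le2^{-j}\min\{\vartheta/2,1/m_{j-1}\}.$$

The third condition keeps $|W|\le0.004$, so the process continues indefinitely. By the fourth, $\sum_jQ_j$ has mass at most $\vartheta/2$, and $\sum_{i>j}Q_i$ has mass at most $1/m_j$.

Let $Q_0$ be uniform on $\operatorname{cyl}(W_0)\times\{1\}$, with the mass that makes

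$$P:=P_0+\sum_{j\ge0}Q_j$$

a probability distribution. The summands occupy disjoint subsets of $X$. Hence the marginal density is bounded and the label is a function of $\mathbf x$.

For each $j\ge1$, Lemma 5.2 applies with $P_{\rm old}=\sum_{i<j}Q_i$ and $P_{\rm rest}=\sum_{i>j}Q_i$. Since $\sum_j2m_j^{-2}<\infty$, the Borel–Cantelli lemma completes the proof. □

As $\kappa$ is arbitrary, the condition $\kappa_m\to\infty$ in Theorem 4.2 cannot be replaced by any constant lower bound when $n\ge2$. Theorems 4.1, 4.3 and 5.1 also give the classification announced in the introduction.

**Corollary 5.1.** *Let $\gamma,\eta>0$, and let $\ell$ be a truncated loss that either has a corner at the margin or is smooth at the margin. Then (1) is universally sparse if and only if $n=1$ or $\ell$ has a corner at the margin. In particular, the Gaussian kernel $L_{ts}$-SVM is universally sparse if and only if $n=1$.*

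## 6. Conclusion

For inputs with a density on a cube, and for fixed width and penalty, we have determined when the Gaussian kernel $L_{ts}$-SVM is universally sparse. With one feature, truncation removes the linear growth of the number of support vectors for every distribution. With several features, it does so whenever the excess surrogate risk decays faster than every fixed power of $m^{-1/\log\log m}$, and no fixed power suffices. Smoothing the corner at the truncation point does not change the dichotomy in the dimension, whereas adding a corner at the margin removes it.

Several questions remain. Our counterexample works along a sequence of sample sizes, and we do not know whether the fraction of support vectors can stay bounded away from zero for all large $m$. We have not treated widths that shrink with $m$, or losses that belong to neither type in Definition 1.1. The exponent $c$ in Theorem 4.1 has not been optimized.
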